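\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\T{{\rm T}}
\def\E{{\rm E}}
\def\pr{{\rm pr}}
\def\tr{{\rm tr}}
\def\N{{\rm N}}
\def\I{{\mathcal I}}
\def\oP{{\rm o}_{\rm P}}
\def\OP{{\rm O}_{\rm P}}
\allowdisplaybreaks

\begin{document}

\title{\bf\Large Covariate balancing and shrinkage estimation for difference-in-differences: double robustness at no cost in risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly robust estimation has become standard in the difference-in-differences (DID) approach. Baba and Ninomiya (2025) use covariate balancing to estimate the coefficients of a working model for the conditional average treatment effect on the treated (ATT), with consistency when either a propensity score model or an outcome model is correct. Even a locally efficient doubly robust estimator, however, generally has a larger risk than the best estimator that knows which model is correct. We show that this price can be removed entirely. Our estimator is consistent without either model, and its local worst-case weighted squared risk equals the efficiency bound of whichever model is correct. This equality also holds where the two models cannot be told apart, provided that their efficiency gains have effective rank at least nine and that the logarithm of the ratio of the gains is below an explicit exponent. We prove that this exponent is sharp to first order in the effective rank, for every covariance structure. Beyond it, the least possible price is positive but exponentially small, and our estimator attains the optimal exponent. With only one or two coefficients, no estimator can remove the price.

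\medskip
\noindent\textbf{Keywords}: Conditional treatment effect, Double robustness, James--Stein estimator, Local asymptotic minimax risk, Semiparametric difference-in-differences, Union model
\end{abstract}

\section{Introduction}

The difference-in-differences (DID) approach evaluates a treatment by comparing how outcomes change over time in a treated group and in an untreated group. If the untreated trends agree given covariates, the comparison identifies the average treatment effect on the treated (ATT) as a function of those covariates. \cite{Aba05} summarized this function by its best linear approximation among the treated, and estimated the coefficient vector by propensity score weighting.

Because the propensity score model may be wrong, later work has aimed at double robustness. For the unconditional ATT, \cite{SZ20} and \cite{LM25} give estimators that remain valid when either this model or an outcome model is correct. They are also locally efficient, which means that they attain the nonparametric efficiency bound when both models are correct. For the coefficient vector of the conditional ATT, Theorem 1 of \cite{BN25} states that balancing second moments of the covariates gives doubly robust consistency, and their Remark 3 leaves efficiency open. Other doubly robust estimators of the conditional ATT appear in \cite{Lan25} and \cite{Duk26}. For related averages, the nonparametric bound is now known to be attainable under weak conditions on the two regressions (\citealt{Liu17}, \citealt{vdL24}, \citealt{HD26}).

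The nonparametric bound does not use the premise of double robustness, namely that one of the two models is correct. For effects on the treated, either model lowers the bound on its own (\citealt{Hah98}, \citealt{CHT08}). A locally efficient estimator therefore pays for not knowing which model to trust. When one model is clearly wrong, a specification test can avoid this payment. The difficulty lies near distributions at which both models are correct. There, a misspecification too small to detect reliably is large enough to bias the estimator that is efficient under the misspecified model.

In this paper we show that, for a vector of coefficients, the payment can be avoided in this region too. The nonparametric estimator differs from each of the two model-based efficient estimators by a contrast, and at least one of the two contrasts has mean zero. We shrink both, with the threshold for each increasing in the size of the other. The noise that survives in the centered contrast is then offset by the gain that shrinkage yields on the other contrast, however large or small the bias of the latter is. The resulting worst-case risk is exactly that of an oracle who is told which model is correct. We also show that the condition needed for this cannot be improved to first order by any estimator.

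Section \ref{s:prep} sets out the model, the efficiency bounds and the risk. Section \ref{s:est} introduces the estimator and evaluates its risk. Section \ref{s:low} derives the lower bounds and gives an example. Section \ref{s:dis} discusses what remains open, and the Appendix proves two lemmas on asymptotic expansions.

\section{Preparation}\label{s:prep}
\subsection{Model and assumptions}

Let $x$ be the covariates, $d\in\{0,1\}$ the treatment indicator, and $y^{[0]}(t)$ and $y^{[1]}(t)$ the potential outcomes at times $t=0,1$. We observe $n$ independent copies of $(x,d,\Delta)\sim P$, where $\Delta=y^{[d]}(1)-y^{[d]}(0)$. Write $e(x)=\pr(d=1\mid x)$ and $m(d,x)=\E[\Delta\mid d,x]$. The Euclidean norm is $|\cdot|$ and the $L_2(P)$ norm is $\|\cdot\|$.

\begin{assumption}[Identification]\label{a1}
$\E[y^{[0]}(1)-y^{[0]}(0)\mid x,d]$ does not depend on $d$; $\E[y^{[1]}(0)-y^{[0]}(0)\mid x,d=1]=0$; and $e(x)$ is bounded away from $0$ and $1$.
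\end{assumption}

\noindent
The conditional ATT is then $a(x)=m(1,x)-m(0,x)$. For a known vector $q=q(x)\in\mathbb R^p$, our target is the coefficient of the best approximation $q^\T\theta$ to $a(x)$ among the treated,
\begin{align*}
\theta^*=L^{-1}\E[dq\,a(x)],\qquad L=\E[dqq^\T].
\end{align*}
The choice $q=x$ gives the target of \cite{BN25}, and $q=1$ gives the ATT.

\begin{assumption}\label{a2}
$x$ lies in a known bounded set, $q$ is bounded, $\E[\Delta^2]<\infty$, and $L$ is nonsingular.
\end{assumption}

We treat the two regressions in parallel. Put $(y_1,w_1)=(d,x)$ and $(y_2,w_2)=(\Delta,(d,x))$, and let
\begin{align*}
f_j(w_j)=\E[y_j\mid w_j],\qquad \varepsilon_j=y_j-f_j(w_j),\qquad v_j(w_j)=\E[\varepsilon_j^2\mid w_j],
\end{align*}
so that $f_1=e$ and $f_2=m$. Let $s_1=1$. Let $s_2=1-d$ if only the control outcomes are modeled, and $s_2=1$ if both groups are; either choice is allowed throughout. Given parametric families $F_1$ and $F_2$, we say that \emph{model $j$ is correct} if
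\begin{align*}
s_j\{f_j(w_j)-F_j(w_j;\beta_j^*)\}=0\quad\text{almost surely, for some }\beta_j^*\in\mathcal B_j .
\end{align*}
Whenever $j\in\{1,2\}$ is given, $k=3-j$ denotes the other index. Write $\dot F_j=\partial F_j/\partial\beta$, evaluated at $\beta_j^*$ unless an argument is shown.

\begin{assumption}[Working models]\label{a3}
Each $\mathcal B_j$ is a compact convex subset of a Euclidean space. $F_j$ and its first three derivatives in $\beta$ are bounded, and $F_1$ is bounded away from $0$ and $1$.
\end{assumption}

\noindent
Logistic and linear models satisfy this. The next assumption is used only for the risk.

\begin{assumption}[Regularity]\label{a4}
(i) For some constant $K$, which need not be known, $1/v_1$, $1/v_2$ and $\E[\Delta^4\mid d,x]$ are at most $K$. (ii) If model $j$ is correct, then $\beta_j^*$ is unique and interior to $\mathcal B_j$, and $\E[s_j\dot F_j\dot F_j^\T]$ is nonsingular.
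\end{assumption}

\begin{remark}\label{r:counter}
Theorem 1 of \cite{BN25} is stated for the outcome model $m(d,x)=x^\T\beta^{[d]}+\kappa(x)$ with $\kappa$ unspecified. The term $\kappa$ is dropped in its proof, and the statement needs a restriction such as $\kappa=0$. To see this, let $x$ equal $1$ and $2$ with probabilities $4/5$ and $1/5$, let $e(1)=3/4$ and $e(2)=1/4$, and let $m(d,x)=x^2$, so that $\theta^*=0$. Since $\E[(d-1/2)x^2]=0$, their moment conditions for the logistic model with index $\alpha x$ have the unique and nondegenerate solution $\alpha=0$. Their estimator then converges to $\E[(2d-1)x^3]/\E[x^2/2]=-1/2$. The estimator proposed below is consistent for every square integrable $\kappa$.
\end{remark}

\subsection{Semiparametric efficiency bounds}

For candidate regressions $e'$ and $m'$, the usual doubly robust estimating function is
\begin{align*}
\Psi(e',m',\theta)=q\,\frac{d-e'(x)}{1-e'(x)}\{\Delta-m'(0,x)\}-dqq^\T\theta .
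\end{align*}
Conditioning on $x$ gives
\begin{align}
\E[\Psi(e',m',\theta)]=L(\theta^*-\theta)+\E\bigg[q\,\frac{\{e(x)-e'(x)\}\{m(0,x)-m'(0,x)\}}{1-e'(x)}\bigg].\label{prod}
\end{align}
The nonparametric influence function of $\theta^*$, multiplied by $L^{1/2}$, is
\begin{align}
\psi=L^{-1/2}\Psi(e,m,\theta^*)=L^{-1/2}(e\gamma_1+\gamma_1\varepsilon_1+\gamma_2\varepsilon_2),\quad
\gamma_1=q(a-q^\T\theta^*),\quad\gamma_2=q\frac{d-e}{1-e}.\label{eif}
\end{align}
If model $j$ is correct, define
\begin{align*}
h_j=s_j(\gamma_j-B_j\dot F_j/v_j),\qquad \psi_j=L^{-1/2}h_j\varepsilon_j,\qquad\Sigma_j=\E[\psi_j\psi_j^\T],
\end{align*}
where the matrix $B_j$ is determined by the balancing condition $\E[h_j\dot F_j^\T]=0$. This is the standard projection for a conditional mean restriction (\citealt{Cha87}). The three terms in \eqref{eif} are uncorrelated, and $\E[h_jv_j(\gamma_j-h_j)^\T]=\E[h_j\dot F_j^\T]B_j^\T=0$. Hence $\psi_j$ is uncorrelated with $\psi-\psi_j$, which is the efficient influence function under model $j$. If both models are correct, then $\psi_0=\psi-\psi_1-\psi_2$, $\psi_1$ and $\psi_2$ are mutually uncorrelated.

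Thus $\Sigma_j$ is the efficiency gain from knowing model $j$. Let $t_j$ be its trace, $\lambda_j$ its largest eigenvalue, and $r_j=t_j/\lambda_j\le p$ its effective rank, with $r_j=0$ if $\Sigma_j=0$. The nonparametric bound is $R=\E[|\psi|^2]$, and the bound under model $j$ is $R-t_j$.

For $\Sigma_j\neq0$, our results are governed by
\begin{align}
\I_j=\max_{0\le\alpha<1/(2\lambda_j)}\{2\alpha t_j-\Lambda_j(\alpha)\},\qquad
\Lambda_j(\alpha)=-\frac12\log\det({\rm I}-2\alpha\Sigma_j).\label{defI}
\end{align}
If $\xi\sim\N(0,\Sigma_j)$, then $\Lambda_j(\alpha)=\log\E[\exp(\alpha|\xi|^2)]$, so $\I_j$ is the Chernoff exponent for $|\xi|^2$ to exceed twice its mean. The maximizer solves $\tr\{\Sigma_j({\rm I}-2\alpha\Sigma_j)^{-1}\}=2t_j$, and therefore satisfies $1/4\le\alpha\lambda_j<1/2$. Since $-\log(1-y/2)\le y\log2$ on $[0,1]$,
\begin{align}
\Lambda_j\{1/(4b)\}\le\frac{t_j}{2b}\log 2\qquad(b\ge\lambda_j).\label{mgf}
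\end{align}
Together with $\Lambda_j(\alpha)\ge\alpha t_j$, this gives $(1-\log2)r_j/2\le\I_j\le r_j/2$. The first inequality is an equality when $\Sigma_j$ is a multiple of the identity.

\subsection{Risk function}

We use the weighted squared error of the fitted conditional ATT, $\E[e(x)\{q^\T(\theta-\theta^*)\}^2]=|L^{1/2}(\theta-\theta^*)|^2$. This is the estimation error in the loss on which \cite{BN25} base their model selection.

Write $P_n\to P$ if the convergence is in total variation and all these laws satisfy Assumption \ref{a4}(i) with one $K$. We say that $P_n\to P$ \emph{within model $j$} if, in addition, model $j$ is correct at $P$ and at every $P_n$. A subscript $n$ marks quantities computed under $P_n$. For an estimator $\check\theta$, define
\begin{align}
\pi_j(\check\theta)=\sup_{M>0}\ \sup_{P_n\to P\text{ within model }j}\ \limsup_{n\to\infty}\E_n\big[\min\{M,\ n|L_n^{1/2}(\check\theta-\theta_n^*)|^2\}\big]-(R-t_j).\label{price}
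\end{align}
We call this the \emph{price} of $\check\theta$ under model $j$ at $P$. The sequences may approach $P$ at any speed, so a small price cannot be produced by pointwise superefficiency.

Every estimator has $\pi_j\ge0$, even one designed for model $j$ alone (Lemma \ref{l:red}). Every locally efficient estimator has $\pi_j\ge t_j$ where both models are correct, as the constant sequence $P_n=P$ shows.

\section{Balanced shrinkage for difference-in-differences approach}\label{s:est}
\subsection{Estimation method}

Set aside $n_0=\lceil\sqrt n\rceil$ observations as a pilot sample. Let $\tilde\E$ denote the pilot average and $\hat\E$ the average over the remaining observations.

Partition the range of $x$ into at most $n_0^{1/4}$ nonrandom cells whose largest diameter tends to zero. For $j=2$, split each cell further by $d$. Let $\tilde f_j$ and $\tilde v_j$ be the pilot mean and variance of $y_j$ in each cell, replaced by $1/2$ and $1$ in cells with fewer than $n_0^{1/2}$ pilot observations. Write $\tilde e=\tilde f_1$ and $\tilde m=\tilde f_2$. We retain the models that pass a check of the type in \cite{Stu97},
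\begin{align*}
J=\Big\{j:\ \inf_{\beta\in\mathcal B_j}\sup_w\big|\tilde\E[s_j\{y_j-F_j(w_j;\beta)\}1(w_j\le w)]\big|\le n_0^{-1/4}\Big\},
\end{align*}
where the inequality $w_j\le w$ is componentwise.

Let $\hat\beta_j$ minimize $\hat\E[s_j\{y_j-F_j(w_j;\beta)\}^2]$ over $\mathcal B_j$. Put $\hat f_j=s_jF_j(\cdot;\hat\beta_j)+(1-s_j)\tilde f_j$ for $j\in J$, and $\hat f_j=\tilde f_j$ otherwise. Let $\hat L=\hat\E[dqq^\T]$, and let the initial estimator $\hat\theta^0$ solve $\hat\E[\Psi(\hat f_1,\hat f_2,\theta)]=0$.

Next we form the contrasts. Obtain $\tilde\gamma_j$ from $\gamma_j$ by replacing $(e,m,\theta^*)$ with $(\tilde e,\tilde m,\hat\theta^0)$. Define the weights $\hat h_j=s_j\{\tilde\gamma_j-\hat B_j\dot F_j(\hat\beta_j)/\tilde v_j\}$, with $\hat B_j$ chosen to give exact balance, $\hat\E[\hat h_j\dot F_j(\hat\beta_j)^\T]=0$. With $\hat\psi_j=\hat L^{-1/2}\hat h_j\{y_j-F_j(w_j;\hat\beta_j)\}$, put
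\begin{align*}
\hat z_j=\sqrt n\,\hat\E[\hat\psi_j],\qquad\hat\Sigma_j=\hat\E[\hat\psi_j\hat\psi_j^\T].
\end{align*}

The shrinkage rule is $c(z_1,z_2;\Sigma_1,\Sigma_2)=g_1z_1+g_2z_2$, where
\begin{align}
g_j&=\chi_j\min\Big(1,\frac{T_j}{|z_j|^2}\Big),&
T_j&=2t_j-8b_j+\frac{2b_j|z_k|^2}{\max\{t_k,\exp(-p)t_j\}},\label{rule}\\
\chi_j&=\min\{1,(r_j-6)_+\},& b_j&=\max\{\lambda_j,\min(t_1,t_2)/9\},\notag
\end{align}
and $g_j=0$ if $r_j\le6$. Note that $\min(r_j,9)\le t_j/b_j\le r_j$ when $t_j>0$. Set $\hat c=0$ if $J$ is empty, $\hat c=\hat z_j$ if $J=\{j\}$, and $\hat c=c(\hat z_1,\hat z_2;\hat\Sigma_1,\hat\Sigma_2)$ if $J=\{1,2\}$. The proposed estimator is
\begin{align*}
\hat\theta=\hat\theta^0-n^{-1/2}\hat L^{-1/2}\hat c\,1(|\hat c|\le n^{1/4}).
\end{align*}
If either of its two terms is undefined because of a singular matrix or a zero denominator, that term is set to zero.

\subsection{Statistical properties}

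The following two lemmas are proved in the Appendix. In both, $P$ and the working models satisfy Assumptions \ref{a1}--\ref{a4}.

\begin{lemma}\label{l:pilot}
Let $P_n\to P$. Then $\|f_{i,n}-f_i\|\to0$ for $i=1,2$, $L_n\to L$ and $\theta^*_n\to\theta^*$. Moreover, there are pilot events $\Omega_n$ with probability tending to one, a constant $C$ and numbers $\epsilon_n\to0$ such that the following hold on $\Omega_n$.
\begin{itemize}
\item[(a)] $1/\tilde e$, $1/(1-\tilde e)$, $|\tilde m|$, $\tilde v_i$ and $1/\tilde v_i$ are at most $C$, and $\|\tilde f_i-f_i\|+\|\tilde v_i-v_i\|\le\epsilon_n$.
\item[(b)] $J$ contains each model that is correct at all $P_n$, and no model that is wrong at $P$.
\end{itemize}
For $P_n=P$, the assertions on $\tilde e$ and on model 1 do not need Assumption \ref{a4}.
\end{lemma}

\begin{lemma}\label{l:exp}
Let $P_n\to P$ within model $j$, and condition on any sequence of pilot samples in $\Omega_n$. Write $\mathbb G_n=\sqrt n(\hat\E-\E_n)$. Then
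\begin{align*}
\sqrt nL^{1/2}(\hat\theta^0-\theta_n^*)=\mathbb G_n\psi+\oP(1).
\end{align*}
For each model $i$ that is correct at $P$, we have $\hat\Sigma_i=\Sigma_i+\oP(1)$ and $\hat z_i=\mathbb G_n\psi_i+\mu_{i,n}+\oP(1)$. Here the vectors $\mu_{i,n}$ are nonrandom and possibly unbounded, and $\mu_{j,n}=0$.
\end{lemma}

With $\Gamma_j=r_j(r_j-4)\exp(\I_j)/270$, the main result is as follows.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a1}--\ref{a3}, $\hat\theta$ converges in probability to $\theta^*$, whether or not either model is correct. Suppose further that Assumption \ref{a4} holds and that model $j$ is correct at $P$.
\begin{itemize}
\item[(i)] If model $k$ is wrong at $P$, then $\pi_j(\hat\theta)=0$.
\item[(ii)] If both models are correct at $P$, $r_1,r_2\ge9$ and $t_j/t_k\le\max(r_j/9,\Gamma_j)$, then again $\pi_j(\hat\theta)=0$.
\item[(iii)] Whenever both models are correct at $P$, $\pi_j(\hat\theta)\le t_j$. If also $r_j\ge9$, then $\pi_j(\hat\theta)\le\frac29\max(t_k,t_j/\Gamma_j)$.
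\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: consistency.} The correction to $\hat\theta^0$ is $\OP(n^{-1/4})$, so it suffices to treat $\hat\theta^0$. By Lemma \ref{l:pilot}, $\|\tilde e-e\|=\oP(1)$. If model 1 is wrong, then $\hat f_1=\tilde e$ with probability tending to one. If it is correct, uniform convergence of the least squares criterion gives $\|F_1(\cdot;\hat\beta_1)-e\|=\oP(1)$. In both cases $\|\hat f_1-e\|=\oP(1)$, and $\hat f_1$ is bounded away from one with probability tending to one.

Jensen's inequality in each cell gives $\E[\|\tilde m\|^2]\le\E[\Delta^2]+1$. By positivity and the boundedness of $F_2$, it follows that $\|\hat f_2(0,\cdot)\|=\OP(1)$. So the last term of \eqref{prod} at $(\hat f_1,\hat f_2)$ is $\oP(1)$. Given the pilot sample, $\Psi$ is Lipschitz in $(\beta_1,\beta_2)$ on a compact set, and its envelope and Lipschitz constant have $L_2$ norm $\OP(1)$. Chebyshev's inequality on a finite net then shows that $(\hat\E-\E)\Psi=\oP(1)$ at $\theta^*$, uniformly in $(\beta_1,\beta_2)$. Hence $\hat L(\hat\theta^0-\theta^*)=\hat\E[\Psi(\hat f_1,\hat f_2,\theta^*)]=\oP(1)$.

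\emph{Step 2: reduction to normal vectors.} Prices are nonnegative, so only upper bounds are needed. Fix $M$ and $P_n\to P$ within model $j$. The loss is bounded and $\pr(\Omega_n)\to1$, so it suffices to bound the conditional risk along an arbitrary sequence of pilot samples in $\Omega_n$. Passing to a subsequence, we may take $J$ constant, with $j\in J$. By Lyapunov's theorem, $\mathbb G_n\psi$ and the $\mathbb G_n\psi_i$ converge jointly to centered normal vectors $\xi$ and $\xi_i$ with the covariances that $\psi$ and the $\psi_i$ have under $P$.

If $J=\{j\}$, Lemma \ref{l:exp} shows that $\sqrt nL_n^{1/2}(\hat\theta-\theta_n^*)$ converges in law to $\xi-\xi_j$, whose second moment is $R-t_j$. This proves (i). It remains to treat $J=\{1,2\}$. Then both models are correct at $P$, and $\xi=\xi_0+\xi_1+\xi_2$ with independent summands. We may assume that $\mu_{k,n}$ converges or that $|\mu_{k,n}|\to\infty$.

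Whenever $g_i\ne0$, \eqref{rule} gives
\begin{align}
|g_iz_i|\le\min\Big(|z_i|,\ T_i^{1/2},\ \frac{T_i}{|z_i|}\Big),\qquad
T_i\le2t_i+\frac{2t_i|z_{3-i}|^2}{\max\{t_{3-i},\exp(-p)t_i\}}.\label{cont}
\end{align}
Since $\hat z_j=\OP(1)$, the estimated $T_k$ and $\hat c$ are $\OP(1)$, and the indicator in $\hat\theta$ can be ignored. If $t_1=t_2=0$, then $\hat z_j=\oP(1)$, so $\hat c=\oP(1)$ by \eqref{cont}, and the limiting risk is at most $R=R-t_j$.

Now let $t_1+t_2>0$. If $|\mu_{k,n}|\to\infty$, the $k$th term of $\hat c$ vanishes by \eqref{cont}. The $j$th term converges in law to $\chi_j\xi_j$, because either $t_j=0$ or the estimated $T_j$ diverges. The limiting risk then exceeds $R-t_j$ by at most $(1-\chi_j)^2t_j$, which obeys (ii) and (iii).

Suppose finally that $\mu_{k,n}\to\mu$. The rule $c$ is jointly continuous in all its arguments where $t_1+t_2>0$; at points with one $t_i=0$, this follows from \eqref{cont}. With $z_j=\xi_j$ and $z_k=\xi_k+\mu$, the scaled error therefore converges in law to
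\begin{align*}
\xi_0+(1-g_j)\xi_j+(\xi_k-g_kz_k).
\end{align*}
The cross terms have mean zero, because $\xi_0$ is independent of the rest and $g_1,g_2$ are even functions of $\xi_j$. Thus the second moment of the limit is $R-t_j+A+D$, where
\begin{align*}
A=\E[(1-g_j)^2|\xi_j|^2]\le t_j,\qquad D=\E[|\xi_k-g_kz_k|^2]-t_k .
\end{align*}

\emph{Step 3: the gain on the biased contrast.} If $r_k\le6$, then $D=0$. Let $r_k>6$, and first replace $\chi_k$ by $1$. Put
\begin{align*}
\rho=\frac{t_k}{b_k}>6,\quad U=\frac{|z_k|^2}{t_k},\quad u=\frac{|\xi_j|^2}{\max\{t_j,\exp(-p)t_k\}},\quad
\tau_0=2-\frac8\rho,\quad\tau=\frac{T_k}{t_k}=\tau_0+\frac{2u}\rho .
\end{align*}
Given $\xi_j$, the map $G(z)=z\min(1,T_k/|z|^2)$ is Lipschitz. Gaussian integration by parts (\citealt{Ste81}) gives $D=\E[|G(z_k)|^2-2\tr\{\Sigma_k\nabla G(z_k)\}]$. The integrand equals $t_k(U-2)$ when $U<\tau$. When $U>\tau$, it equals
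\begin{align*}
\frac{T_k}{|z_k|^2}\Big(T_k-2t_k+\frac{4z_k^\T\Sigma_kz_k}{|z_k|^2}\Big)\le\frac{t_kH(\tau)}{U},\qquad H(y)=y\Big(y-2+\frac4\rho\Big).
\end{align*}
Since $\rho>6$, $H$ is increasing on $[\tau_0,\infty)$. Let $U'=\max(U,\tau_0)$. If $U<\tau$, then $\tau_0\le U'\le\tau$, and so $U-2\le H(U')/U'\le H(\tau)/U'$. The integrand is therefore at most $t_kH(\tau)/U'$ in both cases. As $\tau$ and $U$ are independent,
\begin{align*}
D\le b_k\Big\{\tau_0(2\E[u]-4)+\frac4\rho(\E[u^2]-2\E[u])\Big\}\E[1/U'] .
\end{align*}
We have $\E[u]\le1$ and $\E[|\xi_j|^4]=t_j^2+2\tr(\Sigma_j^2)$. Hence $\E[u^2]\le3\E[u]^2$ always, and $\E[u^2]\le2\E[u]^2$ if $r_j\ge2$. The expression in braces is thus at most $-2\tau_0+4/\rho<0$ in general, and at most $-2\tau_0$ if $r_j\ge2$. By convexity in $\chi_k$, we conclude that $D\le0$ for every $\chi_k\in[0,1]$.

If $r_1,r_2\ge9$, then $\chi_k=1$ and $\tau_0>1>\sup_{y\ge0}y\exp(-y/2)$. Therefore
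\begin{align}
D\le-2b_k\E[\min(1,\tau_0/U)]\le-2b_k\E[\exp(-U/2)].\label{gain}
\end{align}

\emph{Step 4: the noise left in the centered contrast.} Let $r_j\ge9$ and $V=|z_k|^2/\max\{t_k,\exp(-p)t_j\}$. Then $\chi_j=1$ and $A=\E[(|\xi_j|^2-T_j)_+^2/|\xi_j|^2]$, where $T_j=2t_j-8b_j+2b_jV$ is independent of $\xi_j$. Where the numerator is positive, the denominator is at least $2t_j-8b_j$. For $1/(4b_j)\le\alpha<1/(2\lambda_j)$, the inequality $y_+^2\le4\alpha^{-2}\exp(\alpha y-2)$ gives
\begin{align}
A\le Q(\alpha)\E[\exp(-V/2)],\qquad
Q(\alpha)=\frac{2\exp\{\Lambda_j(\alpha)-2\alpha t_j+8\alpha b_j-2\}}{\alpha^2(t_j-4b_j)}.\label{loss}
\end{align}

Suppose first that $\lambda_j\le t_k/9$, that is, $t_j/t_k\le r_j/9$. Then $b_j=\min(t_1,t_2)/9\le b_k$ and $t_j/b_j\ge9$. Taking $\alpha=1/(4b_j)$ and using \eqref{mgf}, we get
\begin{align}
Q(\alpha)\le\frac{32b_j}{t_j/b_j-4}\exp\Big\{-\frac{(1-\log2)t_j}{2b_j}\Big\}\le1.61\,b_j\le\min(2b_k,2t_k/9).\label{case1}
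\end{align}
Suppose next that $\lambda_j>t_k/9$. Since $\lambda_j\le t_j/9$, we have $t_k<t_j$, $b_j=\lambda_j$ and $b_k\ge t_k/9$. Take the maximizer $\alpha$ in \eqref{defI}, and put $y=\alpha\lambda_j\in[1/4,1/2)$. On this interval $y^{-2}\exp(8y-2)$ is increasing and below $4\exp(2)<30$. Hence
\begin{align}
Q(\alpha)=\frac{2\lambda_j}{r_j-4}\,\frac{\exp(8y-2)}{y^2}\exp(-\I_j)\le\frac{60\,t_j\exp(-\I_j)}{r_j(r_j-4)}=\frac{2t_j}{9\Gamma_j}.\label{case2}
\end{align}

Part (iii) follows from $D\le0$, $A\le t_j$ and \eqref{loss}--\eqref{case2}. Under the conditions of (ii), both cases give $Q(\alpha)\le2b_k$. Moreover, $\I_j\le r_j/2$ implies $t_j/t_k\le\max(r_j/9,\Gamma_j)\le\exp(r_j)\le\exp(p)$, so that $V=U$. Adding \eqref{gain} and \eqref{loss} yields $A+D\le0$ for every $\mu$, which proves (ii).
\end{proof}

\begin{remark}
Consistency without models and part (i) rest on familiar ideas, namely universally consistent regression (\citealt{Sto77}), specification testing and sample splitting. The main new content is part (ii), together with the lower bounds below. Under its conditions, any estimator with the nonparametric influence function, which is the efficiency target in \cite{SZ20} and \cite{LM25}, has price at least $t_j$, whereas $\hat\theta$ has price zero. This agrees with the efficiency theory for union models in \cite{RR01}, because that theory concerns regular estimators and $\hat\theta$ is not regular where both models hold. Earlier refinements of doubly robust estimators, such as those of \cite{Cao09} and \cite{Tes25}, improve behavior under misspecification while keeping the nonparametric bound as the benchmark when both models are correct.
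\end{remark}

\begin{remark}
The rule \eqref{rule} is built from positive-part versions of the estimator of \cite{JS61}, and the role of the effective rank goes back to \cite{Boc75}. \cite{Han16} and \cite{CLS19} shrink toward one possibly false restriction, and \cite{Geo86} shrinks toward several. In those problems the worst-case risk stays at the unrestricted bound, since all the restrictions may fail. \cite{LCZ23} obtain double robustness by averaging two estimators with weights based on over-identification statistics. The device specific to our result is the term $|z_k|^2$ in $T_j$. It makes the loss \eqref{loss} decay with the bias $\mu$ at least as fast as the gain \eqref{gain} does.
\end{remark}

\section{Lower bounds for the price of double robustness}\label{s:low}
\subsection{Reduction to a normal model}

Throughout this section, Assumptions \ref{a1}--\ref{a4} hold and $\pi_j=\pi_j(\check\theta)$ for an arbitrary estimator $\check\theta$.

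\begin{lemma}\label{l:red}
If model $j$ is correct at $P$, then $\pi_j\ge0$. Suppose that both models are correct and that $\pi_1,\pi_2<\infty$. Let $z_i\sim\N(\mu_i,\Sigma_i)$, $i=1,2$, be independent, with $\mu_i$ in the range of $\Sigma_i$. Then there is a function $\delta(z_1,z_2)$ such that, for $j=1,2$,
\begin{align}
\E[|\delta-\mu_k|^2]\le t_k+\pi_j\qquad\text{whenever }\mu_j=0.\label{normal}
\end{align}
\end{lemma}

\begin{proof}
We prove the second assertion first. Take a score $S=\sum_{i=0}^2l_i^\T\psi_i$ with $l_j=0$. By \eqref{eif}, $S=S_0(x)+S_1(w_1)\varepsilon_1+S_2(w_2)\varepsilon_2$ with bounded $S_i$ and $\E[S_0]=0$. Since $\gamma_j-h_j=B_j\dot F_j/v_j$ where $s_j=1$, there is a vector $\nu$ with $s_jS_jv_j=s_j\dot F_j^\T\nu$.

Clip $\varepsilon_i$ at $\pm n^{1/4}$, center the result given $w_i$, and divide it by its conditional covariance with $\varepsilon_i$. Call this variable $\omega_{i,n}$. By Assumption \ref{a4}(i), the covariance tends to $v_i$ uniformly. Thus $\E[\omega_{i,n}\mid w_i]=0$, $\E[\omega_{i,n}\varepsilon_i\mid w_i]=1$, $\sup|\omega_{i,n}|={\rm O}(n^{1/4})$, and $\omega_{i,n}\to\varepsilon_i/v_i$ in $L_2(P)$. For large $n$, define
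\begin{align*}
\frac{{\rm d}P_n}{{\rm d}P}=(1+n^{-1/2}S_0)\prod_{i=1}^2\{1+\kappa_{i,n}(w_i)\omega_{i,n}\}.
\end{align*}
Here $\kappa_{i,n}=n^{-1/2}S_iv_i$, except that for $i=j$ and $s_j=1$ we take $\kappa_{j,n}=F_j(\cdot;\beta_j^*+n^{-1/2}\nu)-F_j(\cdot;\beta_j^*)$. The exception changes $\kappa_{j,n}$ by ${\rm O}(1/n)$.

The three factors perturb the laws of $x$, of $d$ given $x$, and of $\Delta$ given $(d,x)$, and $f_{i,n}=f_i+\kappa_{i,n}$. Hence $P_n\to P$ within model $j$. Also, $\sqrt n({\rm d}P_n/{\rm d}P-1)$ is uniformly ${\rm O}(n^{1/4})$ and tends to $S$ in $L_2(P)$. The log likelihood ratio of the sample is therefore $n^{-1/2}\sum S-\E[S^2]/2+\oP(1)$ under $P$, the sum being over the observations. Let $\Sigma_0=\E[\psi_0\psi_0^\T]$, $t_0=\tr\,\Sigma_0$ and $\mu_i=\Sigma_il_i$. Apply \eqref{prod} under $P_n$ to $\Psi(e,m,\theta^*)$. Its last term is ${\rm O}(1/n)$, so
\begin{align*}
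\sqrt nL^{1/2}(\theta_n^*-\theta^*)\to\E[\psi S]=\mu_0+\mu_1+\mu_2 .
\end{align*}

A finite price makes $\sqrt nL^{1/2}(\check\theta-\theta^*)$ tight under $P$. Along a subsequence, it converges in law jointly with the three sums $n^{-1/2}\sum\psi_i$ to some $(W,z_0,z_1,z_2)$. By Le Cam's third lemma (\citealt{vdV98}, Theorem 6.6), convergence holds along the same subsequence under each $P_n$ above. In that limit the $z_i\sim\N(\mu_i,\Sigma_i)$ are independent, and the conditional law of $W$ given them is unchanged. Letting $M\to\infty$ in \eqref{price} gives
\begin{align*}
\E[|W-\mu_0-\mu_k|^2]\le t_0+t_k+\pi_j\qquad\text{whenever }\mu_j=0.
\end{align*}

Now draw $\mu_0$ from $\N(0,\sigma\Sigma_0)$. The residual $\mu_0-\sigma z_0/(1+\sigma)$ is centered, is independent of $(W,z_0,z_1,z_2)$, and has second moment $\sigma t_0/(1+\sigma)$. The function $\delta_\sigma=\E[W-\sigma z_0/(1+\sigma)\mid z_1,z_2]$ does not depend on $(\mu_1,\mu_2)$. By Jensen's inequality, it satisfies \eqref{normal} with $t_0/(1+\sigma)$ added on the right. The $\delta_\sigma$ are bounded in $L_2$ of the law with $\mu_1=\mu_2=0$, so they have a weak limit point $\delta$ as $\sigma\to\infty$. Each risk is convex on this space and lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. So $\delta$ satisfies \eqref{normal}.

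For the first assertion, we may assume $\pi_j<\infty$. Repeat the argument using only the scores $l_0^\T(\psi-\psi_j)$, which does not require model $k$. The residual alone then gives $R-t_j+\pi_j\ge\sigma(R-t_j)/(1+\sigma)$ for all $\sigma>0$.
\end{proof}

\subsection{Derivation of the lower bounds}

By \eqref{normal}, a small price requires an estimator of a normal mean that is nearly minimax and also very accurate at the origin. Problems of this kind were studied by \cite{Bic83} and \cite{BL96}. The next theorem finds the exponent for an arbitrary covariance matrix. Its second part adapts the classical admissibility argument in dimensions one and two (\citealt{Ste56}, \citealt{Bro71}).

\begin{theorem}\label{t:low}
There is an absolute constant $C$ such that the following hold for every estimator and every $P$ at which both models are correct.
\begin{itemize}
\item[(i)] If $r_j\ge9$, then $t_k+\max(\pi_1,\pi_2)\ge t_j\exp\{-\I_j-C(r_j\log r_j)^{1/2}\}$.
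\item[(ii)] If $\Sigma_k$ has rank at most two and $\Sigma_j\ne0$, then $\pi_j=0$ implies $\pi_k=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Assume that both prices are finite, and take $\delta$ from Lemma \ref{l:red}. Rescale so that $t_j=1$, and write $r=r_j$, so that $\lambda_j=1/r$. The claim is immediate if $\pi_k>1/r$, so assume $\pi_k\le1/r$. Let $\pr_\mu$ and $\E_\mu$ refer to $\mu_j=\mu$ and $\mu_k=0$. By \eqref{normal},
\begin{align*}
\E_\mu[|\delta-\mu|^2]\le1+1/r\quad\text{for all }\mu,\qquad\E_0[|\delta|^2]\le t_k+\pi_j .
\end{align*}

Consider the shell $\mathcal S=\{\mu:1+3/r<|\mu|\le(1+3/r)(1+1/r)\}$ in the range of $\Sigma_j$. For $\mu\in\mathcal S$, Markov's inequality gives
\begin{align*}
\pr_\mu(|\delta|\le1/r)\le\frac{1+1/r}{(1+2/r)^2}\le1-\frac3{r+4}\le1-\frac2r .
\end{align*}
Let $\varrho=\{1+(1+5/r)^2\}^{1/2}+\{2(\log r)/r\}^{1/2}$. Then $\varrho^2\le2+C'\{(\log r)/r\}^{1/2}$ for an absolute constant $C'$. The variable $|z_j|$ is an $r^{-1/2}$-Lipschitz function of a standard normal vector, with mean at most $(1+|\mu|^2)^{1/2}$. Gaussian concentration therefore gives $\pr_\mu(|z_j|>\varrho)\le1/r$ on $\mathcal S$. So the event $\mathcal A=\{|\delta|>1/r,\ |z_j|\le\varrho\}$ has $\pr_\mu(\mathcal A)\ge1/r$ for all $\mu\in\mathcal S$.

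For $0<\alpha<r/2$, let $\Pi_\alpha=\N\{0,2\alpha\Sigma_j^2({\rm I}-2\alpha\Sigma_j)^{-1}\}$. Under this prior the covariance of $z_j$ is $\Sigma_j({\rm I}-2\alpha\Sigma_j)^{-1}$. Hence the mixture $\int\pr_\mu\,\Pi_\alpha({\rm d}\mu)$ has density $\exp\{\alpha|z_j|^2-\Lambda_j(\alpha)\}$ with respect to $\pr_0$. The mass $\Pi_\alpha(|\mu|\le1+3/r)$ is continuous in $\alpha$, with limits $1$ and $0$ at the endpoints. Choose $\alpha$ to make it $2/3$.

The lemma of \cite{Bor74} states that if a symmetric convex set has mass $\vartheta$ under a log-concave probability measure, then the complement of its dilation by $\ell>1$ has mass at most $\vartheta\{(1-\vartheta)/\vartheta\}^{(1+\ell)/2}$. With $\ell=1+1/r$, we obtain $\Pi_\alpha(\mathcal S)\ge\{1-2^{-1/(2r)}\}/3\ge1/(12r)$. Consequently,
\begin{align*}
\frac1{12r^2}\le\int\pr_\mu(\mathcal A)\,\Pi_\alpha({\rm d}\mu)
\le\pr_0(\mathcal A)\exp\{\alpha\varrho^2-\Lambda_j(\alpha)\}
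\le\pr_0(\mathcal A)\exp\{\I_j+C'(r\log r)^{1/2}/2\}.
\end{align*}
Since $t_k+\pi_j\ge\pr_0(\mathcal A)/r^2$, the claim follows after absorbing $\log(12r^4)$ into the last term of the exponent.

(ii) Suppose that $\pi_j=0$ and $\pi_k<\infty$, and put $G=\delta-z_k$. Now let $\E_\mu$ refer to $\mu_j=0$ and $\mu_k=\mu$. We claim that $G=0$ almost surely. If $\Sigma_k=0$, this is immediate from \eqref{normal}. Otherwise, differentiating the normal density gives $\E_\mu[G^\T(z_k-\mu)]={\rm div}(\Sigma_k\E_\mu[G])$, with the divergence taken on the range of $\Sigma_k$. So \eqref{normal} becomes
\begin{align*}
\E_\mu[|G|^2]+2\,{\rm div}(\Sigma_k\E_\mu[G])\le0 .
\end{align*}
Multiply by $\phi(\mu)^2$, where $\phi(\mu)=\min\{1,(1-\log|\mu|/\log\ell)_+\}$, and integrate by parts. The Cauchy--Schwarz inequality yields
\begin{align*}
\int\phi^2\,\E_\mu[|G|^2]\,{\rm d}\mu\le16\lambda_k^2\int|\nabla\phi|^2\,{\rm d}\mu .
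\end{align*}
In dimensions one and two, the right side tends to zero as $\ell\to\infty$, which proves the claim. All laws in the normal model are mutually absolutely continuous, so $\delta=z_k$ under each of them. When $\mu_k=0$, the risk of $\delta$ is then $t_k+|\mu_j|^2$. This is unbounded, which contradicts \eqref{normal}.
\end{proof}

Combining the two theorems locates the boundary of the region in which double robustness is free.

\begin{corollary}\label{c:sharp}
Let both models be correct at $P$, with $r_1,r_2\ge9$, and label them so that $t_j\ge t_k$.
\begin{itemize}
\item[(i)] If $\log(t_j/t_k)\le\I_j-2$, then $\pi_1(\hat\theta)=\pi_2(\hat\theta)=0$.
\item[(ii)] If $\log(t_j/t_k)\ge\I_j+C(r_j\log r_j)^{1/2}+\log2$, then both $\inf_{\check\theta}\max_i\pi_i(\check\theta)$ and $\max_i\pi_i(\hat\theta)$ are positive and of the form $t_j\exp[-\I_j+{\rm O}\{(r_j\log r_j)^{1/2}\}]$, with absolute implied constants.
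\end{itemize}
Part (ii) needs no condition on $r_k$ and includes $t_k=0$.
\end{corollary}

\begin{proof}
For $r_j\ge9$ we have $\Gamma_j\ge\exp(\I_j)/6>\exp(\I_j-2)$. In (i), also $t_k/t_j\le1\le r_k/9$, so Theorem \ref{t:main}(ii) applies to both indices. In (ii), $t_k$ is at most half of the right side in Theorem \ref{t:low}(i), which gives the lower bound. Theorem \ref{t:main}(iii) gives $\max_i\pi_i(\hat\theta)\le\max\{t_k,2t_j/(9\Gamma_j)\}\le\frac43t_j\exp(-\I_j)$.
\end{proof}

\noindent
Since $\I_j$ is of order $r_j$, the two thresholds agree to first order as $r_j$ grows, whatever the eigenvalues are.

\subsection{Example}

Let $q=x$ be a uniformly chosen coordinate vector of $\mathbb R^p$ multiplied by an independent variable $Z$, uniform on $\{1,2\}$. Let $e(x)=1/\{1+\exp(-Z)\}$, and let $\Delta$ be $\eta dZ^2$ plus independent standard normal noise. Use the logistic model with index $x^\T\beta_1$, and the linear model $x^\T\beta_2$ for the controls, with parameter sets containing the true values in their interiors. Both models are correct.

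By symmetry, $L$, $B_j$ and $\Sigma_j$ are multiples of the identity. The factors $1/p$ cancel in $\Sigma_j$, so $\Sigma_1=\eta^2\sigma_1^2{\rm I}$ and $\Sigma_2=\sigma_2^2{\rm I}$ with $\sigma_1,\sigma_2$ independent of $p$ and $\eta$. Likewise, $R$ is proportional to $p$. We have $\sigma_2>0$ because the odds $\exp(Z)$ are not constant. We have $\sigma_1>0$ because, for $\eta\neq0$, the residual $a-x^\T\theta^*$ is a nonzero function of $Z$ orthogonal to $eZ$, and hence is not constant.

For $\eta\ne0$, therefore, $r_1=r_2=p$ and $\I_1=\I_2=(1-\log2)p/2$. With $\eta$ fixed, the risk of a locally efficient estimator exceeds each oracle bound by a fraction that does not depend on $p$, while $\hat\theta$ meets both bounds exactly for all large $p$. With $\eta$ varying, the boundary in Corollary \ref{c:sharp} is $|\log(t_1/t_2)|=\{1+{\rm o}(1)\}(1-\log2)p/2$, and both sides of it occur.

\section{Discussion}\label{s:dis}

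We have strengthened doubly robust consistency for the conditional ATT to an exact statement about risk: over an essentially maximal range, one estimator does as well in the local worst case as if the correct model were known. This depends on estimating several coefficients together. By Theorem \ref{t:low}(ii), it is impossible for the scalar ATT unless neither model gives any gain. If the outcome model is linear in $q$ in both groups, then $\gamma_1=0$ and $\Sigma_1=0$ wherever both models hold. There $\hat\theta$ has price zero under the propensity score model, and, for $r_2\ge9$, Corollary \ref{c:sharp}(ii) shows that its price under the outcome model is exponentially small with the optimal exponent.

Several limits should be kept in mind. Unlike the method of \cite{BN25}, ours fits the outcome model. We assume bounded covariates and, for the risk, bounded conditional fourth moments and variances bounded away from zero. The guarantee concerns the total weighted risk and not each coefficient. When both models are wrong, we claim only consistency. The limit law of $\hat\theta$ need not be normal, so Wald intervals should be based on $\hat\theta^0$ through Lemma \ref{l:exp}. The sample size tends to infinity with $p$ fixed, the pilot estimators were chosen for ease of proof, and finite-sample behavior has not been studied.

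The constant nine has not been optimized. Our results do not determine when the price vanishes if a gain has rank at least three but effective rank below nine. It would also be useful to derive an information criterion for $\hat\theta$, so that the vector $q$ can be selected from the data.

\appendix
\section{Proof of Lemma \ref{l:pilot}}

Take bounded versions of all conditional moments. Convergence in total variation, the fourth moment bound and the Cauchy--Schwarz inequality give $\sup_{|g|\le1}|(\E_n-\E)[g\,y_i^l]|\to0$ for $l=0,1,2$. With $g$ equal to the sign of $f_{i,n}-f_i$, we get
\begin{align*}
\E_n[|f_{i,n}-f_i|]=(\E_n-\E)[g(y_i-f_i)]\to0 .
\end{align*}
The same argument applies to the conditional second moments. For uniformly bounded functions, convergence in $L_1(P_n)$, $L_2(P_n)$ and $L_2(P)$ are equivalent. With positivity, this proves the first assertions.

For (a), there are at most $2n_0^{1/4}$ cells. Condition on the cell counts, and consider the cells with at least $n_0^{1/2}$ observations. By Chebyshev's inequality and a union bound, the pilot means of $y_i$ and $y_i^2$ in these cells are uniformly within $\oP(1)$ of their cell means under $P_n$. The latter means are bounded, the cell means of $d$ are bounded away from $0$ and $1$, and the cell variances are at least $1/K$. This gives the bounds in (a).

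Cells of probability at most $2n_0^{-1/2}$ have total mass at most $4n_0^{-1/4}$. By Chebyshev's inequality, all other cells contain at least $n_0^{1/2}$ observations with probability $1-{\rm O}(n_0^{-1/4})$. The cell mean of $y_i$ is the best cellwise constant approximation to $f_{i,n}$ in $L_2(P_n)$. Its error tends to zero, because $f_{i,n}\to f_i$, bounded uniformly continuous functions are dense in $L_2(P)$, and the cell diameters vanish. The same holds for $y_i^2$, which completes (a).

For (b), the orthants form a VC class. For each $\beta$, the maximal inequality in Theorem 2.14.1 of \cite{vdVW96} gives
\begin{align*}
\E_n\Big[\sup_w\big|(\tilde\E-\E_n)[s_i\{y_i-F_i(w_i;\beta)\}1(w_i\le w)]\big|\Big]\le Cn_0^{-1/2},
\end{align*}
with $C$ independent of $n$ and $\beta$. If model $i$ is correct at $P_n$, apply this at its true parameter to get $\pr(i\in J)\to1$. In general, the Lipschitz dependence on $\beta$ shows that the statistic defining $J$ converges in probability to $\inf_\beta\sup_w|\E[s_i\{f_i-F_i(\cdot;\beta)\}1(w_i\le w)]|$. This infimum is attained. It is positive if model $i$ is wrong at $P$, since a finite signed measure that vanishes on all orthants is zero. \qed

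\section{Proof of Lemma \ref{l:exp}}

Given the pilot samples, $J$, $\tilde f_i$ and $\tilde v_i$ are nonrandom. Let model $i$ be correct at $P$, as every $i\in J$ is. The least squares criteria under $\E_n$ and $\hat\E$ converge uniformly, with their first two derivatives, to the criterion under $P$; for $\hat\E$ the convergence is in probability. The limit has the unique interior minimizer $\beta_i^*$, with Hessian $2\E[s_i\dot F_i\dot F_i^\T]$. So the criterion under $\E_n$ eventually has a unique minimizer $\beta_{i,n}\to\beta_i^*$, and $\hat\beta_i$ is consistent. The empirical gradient at $\beta_{i,n}$ has mean zero and variance ${\rm O}(1/n)$, whence
\begin{align*}
\hat\beta_i-\beta_{i,n}=\OP(n^{-1/2}).
\end{align*}
The misspecification $D_{i,n}=s_i\{f_{i,n}-F_i(\cdot;\beta_{i,n})\}$ tends to zero in $L_2(P_n)$, and $D_{j,n}=0$.

Write $\Psi_n(\beta)$ for $\Psi(\hat f_1,\hat f_2,\theta_n^*)$ with $\hat\beta=(\hat\beta_i)_{i\in J}$ replaced by $\beta$, and let $\beta_n=(\beta_{i,n})_{i\in J}$. At $\beta_n$, both factors in the numerator of \eqref{prod} under $P_n$ tend to zero in $L_2(P_n)$. One of them vanishes, because $j\in J$. Hence $\E_n[\Psi_n(\beta_n)]=0$. Each term in the derivative of \eqref{prod} with respect to $\beta$ retains at least one of these factors, so $\E_n[\partial_\beta\Psi_n(\beta_n)]\to0$. The first two derivatives of $\Psi_n$ are bounded by a multiple of $1+|\Delta|$. Taylor's formula now gives
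\begin{align*}
\sqrt n\hat L(\hat\theta^0-\theta_n^*)=\sqrt n\,\hat\E[\Psi_n(\hat\beta)]=\mathbb G_n\Psi_n(\beta_n)+\oP(1).
\end{align*}
Since $\Psi_n(\beta_n)-L^{1/2}\psi\to0$ in $L_2(P_n)$, Chebyshev's inequality proves the first assertion.

For the contrasts, let $\zeta=(\theta,\beta,B)$ and define
\begin{align*}
h(\zeta)=s_i\{\tilde\gamma_i(\theta)-B\dot F_i(\beta)/\tilde v_i\},\qquad\Phi_n(\zeta)=h(\zeta)\{y_i-F_i(w_i;\beta)\},
\end{align*}
where $\tilde\gamma_i(\theta)$ has $\theta$ in place of $\hat\theta^0$. Let $\zeta_n=(\theta_n^*,\beta_{i,n},B_{i,n})$, with $B_{i,n}$ solving $\E_n[h(\zeta_n)\dot F_i(\beta_{i,n})^\T]=0$. Then $B_{i,n}\to B_i$. The equation for $\hat B_i$ is linear, with a nonsingular limiting matrix, and its coefficients are averages of bounded functions that are Lipschitz in $(\theta,\beta)$. So $\hat\zeta=(\hat\theta^0,\hat\beta_i,\hat B_i)$ satisfies $\hat\zeta-\zeta_n=\OP(n^{-1/2})$.

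The balancing condition removes the term that comes from differentiating the residual. Thus $\E_n[\partial_\zeta\Phi_n(\zeta_n)]=\E_n[\partial_\zeta h(\zeta_n)D_{i,n}]\to0$. Also, $\Phi_n(\zeta_n)-h_i\varepsilon_i\to0$ in $L_2(P_n)$. The same Taylor argument yields
\begin{align*}
\sqrt n\,\hat\E[\Phi_n(\hat\zeta)]=\mathbb G_n(h_i\varepsilon_i)+\sqrt n\,\E_n[h(\zeta_n)D_{i,n}]+\oP(1).
\end{align*}
The middle term is ${\rm o}(\sqrt n)$, and $\hat L^{-1/2}-L_n^{-1/2}=\OP(n^{-1/2})$. The expansion of $\hat z_i$ therefore holds with $\mu_{i,n}=\sqrt nL_n^{-1/2}\E_n[h(\zeta_n)D_{i,n}]$, which is zero for $i=j$. Finally, $\hat\Sigma_i\to\Sigma_i$ in probability by the same $L_2$ convergence, the Lipschitz dependence on $\zeta$ and the fourth moment bound. \qed

\end{document}
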